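# A Short Proof of Completeness in Causal Discovery from Soft Interventions with Known Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a causal graph with latent confounders from soft interventions whose targets are known. Zhou & Kocaoglu (2026) proved that every identifiable edge mark can be found by listing candidate maximal ancestral graphs (MAGs) and keeping those that pass a realizability test. The difficult step is to show that the test accepts every realizable MAG. Their proof takes a minimal offending inducing path, distinguishes cases at its nodes, and splices other inducing paths into it. We replace this argument by an observation about connected components: each bidirected edge of the reconstructed graph joins two nodes that were already connected by bidirected edges among their ancestors. Two elementary lemmas then give the completeness theorem, for the same algorithm and under the same assumptions.

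## 1. Introduction

Causal discovery asks which features of a causal graph are determined by data. When some variables are hidden, many graphs fit the same observations, and a learner can report only what they have in common. Experiments shrink this set of graphs. A learner is *sound* if everything it reports holds throughout the set, and *complete* if it misses nothing that does.

For soft interventions, Kocaoglu et al. (2019) describe the set by attaching indicator nodes $F$ to the perturbed variables and passing to the MAG of the enlarged graph, called the $\mathcal I$-MAG. Their learner, $\mathcal I$-FCI, is sound. Zhou & Kocaoglu (2026), cited below as ZK, showed that it is incomplete and gave a complete procedure (ZK Theorem 5.8). The procedure rests on a test for whether a MAG is an $\mathcal I$-MAG (ZK Theorem 5.7). Whenever $F$ is adjacent to a node $Y$ outside its targets, the test guesses a target $X$ that is a parent of $Y$ and adds $X\leftrightarrow Y$. It then checks whether the resulting causal graph reproduces the input.

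One must show that some sequence of guesses succeeds. An example from ZK Appendix G.1 shows what can go wrong. Take
$$W\to X\to Y\to Z,\qquad X\to Z,\qquad Y\leftrightarrow Z,$$
and let $F$ have targets $X$ and $Y$. In the $\mathcal I$-MAG, $F$ is adjacent to $Z$, and both targets are parents of $Z$. Guessing $X$ enlarges the bidirected component of $Z$ from $\{Y,Z\}$ to $\{X,Y,Z\}$. The component acquires the parent $W$, and a false adjacency between $W$ and $Z$ appears. Guessing $Y$ stays inside the component and does no harm.

We show that it is always possible to stay inside the component, and that all such guesses can be made together. Our contributions are the following:

- We give a short, direct proof that the realizability test is correct. It uses only the definition of a MAG.
- We deduce the soundness and completeness theorem of ZK, with no restriction on the graph or the targets.
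- We note that the same lemma gives the soundness of ZK's three local orientation rules.

The theorems and algorithms are ZK's. What we contribute is the proof.

## 2. Related Works

**Interventional equivalence and realizability.** The augmented graph, the equivalence criterion and $\mathcal I$-FCI are due to Kocaoglu et al. (2019). The idea of realizing an $\mathcal I$-MAG by adding bidirected edges to its observed part is ZK's, and theirs is the only earlier proof we know that it works. Appendix C compares the two proofs. A precursor is the result of Zhang (2008) that a single "invisible" directed edge of a MAG can be confounded without changing the MAG. Here many edges must be confounded at once.

**Districts.** The bidirected components of a mixed graph are called districts. Districts of ancestral subgraphs, together with their parents, underlie the local Markov property of Richardson (2003). Hu & Evans (2020, Lemma 3.7) use them to describe the edges of a MAG. Our Lemma 5.1 is a form of that result, and we include its proof. In proving their Proposition 3.6, they compare the districts of a graph with those of its MAG. Our argument adapts this comparison to a graph from which the non-target edges have been removed and to which confounding edges have been added.

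**MAG listing and background knowledge.** Wang et al. (2024; 2025) give algorithms that list the MAGs of a Markov equivalence class. Wang & Zhou (2026) show that complete orientation under general background knowledge is NP-hard. As in ZK's theorem, exhaustive listing is a hypothesis here, and we make no claim about running time.

## 3. Preliminaries

**Mixed graphs.** An acyclic directed mixed graph (ADMG) is a finite graph with directed and bidirected edges, no loops and no directed cycle. It may contain both $X\to Y$ and $X\leftrightarrow Y$. Following ZK, we represent a causal graph with latent variables by its latent projection, an ADMG on the observed nodes $\mathbf V$, and we assume no selection bias.

**Notation.** For a node set $\mathbf S$, we write $\mathcal G[\mathbf S]$ for the induced subgraph and $\mathrm{An}_{\mathcal G}(\mathbf S)$ for the ancestors of $\mathbf S$. Every node is its own ancestor. The set $\mathrm{Pa}_{\mathcal G}(\mathbf S)$ consists of the nodes with a child in $\mathbf S$, and
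$$\mathrm{Pa}^+_{\mathcal G}(\mathbf S)=\mathbf S\cup\mathrm{Pa}_{\mathcal G}(\mathbf S).$$

**The MAG of an ADMG.** An interior node of a path is a *collider* if both of its edges on the path have arrowheads at it. A path between $X$ and $Y$ is *inducing* if every interior node is a collider and lies in $\mathrm{An}_{\mathcal G}(\{X,Y\})$. In particular, a single edge is an inducing path.

Two nodes $X,Y$ are adjacent in $\mathrm{MAG}(\mathcal G)$ when $\mathcal G$ has an inducing path between them. The edge is $X\to Y$ if $X\in\mathrm{An}_{\mathcal G}(Y)$, and it is $X\leftrightarrow Y$ if neither node is an ancestor of the other (Richardson & Spirtes, 2002). Thus $\mathrm{MAG}(\mathcal G)$ is determined by its adjacencies and the ancestor relation of $\mathcal G$. Two MAGs are *Markov equivalent* if they have the same $m$-separations.

## 4. Soft Interventions with Latent Variables

### 4.1. Augmentation by $F$-nodes

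Fix a family $\mathcal I\subseteq 2^{\mathbf V}$ of intervention targets. For each unordered pair of distinct $I,J\in\mathcal I$, introduce a node $F$ with $tar(F)=I\triangle J$. Let $\mathbf F$ be the set of these nodes.

**Definition 4.1** ($\mathcal I$-MAG). For an ADMG $\mathcal D$ on $\mathbf V$, the graph $\mathcal I\text{-AUG}(\mathcal D)$ is obtained by adding the nodes $\mathbf F$ and the edges $F\to X$ for $X\in tar(F)$. Put $\mathcal I\text{-MAG}(\mathcal D)=\mathrm{MAG}(\mathcal I\text{-AUG}(\mathcal D))$. A mixed graph on $\mathbf V\cup\mathbf F$ is *valid* if it equals $\mathcal I\text{-MAG}(\mathcal D)$ for some ADMG $\mathcal D$.

Two causal graphs are $\mathcal I$-Markov equivalent if they entail the same conditional independences and cross-domain invariances. For $\mathcal M=\mathcal I\text{-MAG}(\mathcal D)$, let $[\mathcal M]$ be the set of $\mathcal I$-MAGs of the graphs that are $\mathcal I$-Markov equivalent to $\mathcal D$.

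**Definition 4.2** ($\mathcal I$-PAG). The $\mathcal I$-PAG of $\mathcal D$ has the skeleton of $\mathcal M$. An endpoint carries an arrowhead or a tail if all members of $[\mathcal M]$ have that mark there, and it carries a circle otherwise.

### 4.2. What the Data Determine

We keep ZK's standing assumptions:

- The interventions are *controlled*: a variable receives the same new mechanism in every domain that targets it.
- The distributions are *$c$-faithful* to the true graph $\mathcal D$: they satisfy no conditional independences or cross-domain invariances beyond those that $\mathcal D$ entails.
- Tests are answered without error.

Let $\mathcal M=\mathcal I\text{-MAG}(\mathcal D)$. Let $\mathcal P_0$ be the output of $\mathcal I$-FCI without its Rule 9. It is obtained by learning the skeleton, directing edges away from $\mathbf F$, and applying the FCI rules. Like ZK, we use two results of Kocaoglu et al. (2019).

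**Theorem 4.3** (Equivalence; Kocaoglu et al., 2019, Thm. 2). *Two causal graphs are $\mathcal I$-Markov equivalent if and only if their $\mathcal I$-MAGs are Markov equivalent.*

The original statement spells out Markov equivalence by the criterion of Spirtes & Richardson (1997): the same skeleton, the same unshielded colliders, and the same collider status on shared discriminating paths.

**Theorem 4.4** (Soundness of $\mathcal I$-FCI; Kocaoglu et al., 2019). *Every member of $[\mathcal M]$ has the skeleton and all non-circle marks of $\mathcal P_0$.*

Neither result says which MAGs are valid, and neither is used in Section 5.1.

## 5. Districts and the Learning Algorithm

This section states the results. All proofs are in Appendix A.

### 5.1. Realization of $\mathcal I$-MAGs

For distinct nodes $X,Y$ of an ADMG $\mathcal G$, define
$$\mathbf C_{\mathcal G}(X,Y)=\text{the bidirected component of }Y\text{ in }\mathcal G[\mathrm{An}_{\mathcal G}(\{X,Y\})].$$
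The statement $X\in\mathbf C_{\mathcal G}(X,Y)$ is symmetric in $X$ and $Y$. It says that a bidirected path joins them among their ancestors. This one component decides adjacency.

**Lemma 5.1** (Adjacency; cf. Hu & Evans, 2020, Lemma 3.7). *Let $Y\notin\mathrm{An}_{\mathcal G}(X)$ and $\mathbf C=\mathbf C_{\mathcal G}(X,Y)$. Then $X$ and $Y$ are adjacent in $\mathrm{MAG}(\mathcal G)$ if and only if $X\in\mathrm{Pa}^+_{\mathcal G}(\mathbf C)$. If the edge between them is bidirected, then $X\in\mathbf C$.*

In a mixed graph $\mathcal M$ on $\mathbf V\cup\mathbf F$, a *non-target edge* is an adjacent pair $(F,Y)$ with $F\in\mathbf F$ and $Y\notin tar(F)$. Its *candidates* are the nodes of $tar(F)\cap\mathrm{Pa}_{\mathcal M}(Y)$. The next lemma tells us which candidate to choose.

**Lemma 5.2** (Witnesses). *Let $\mathcal D$ be an ADMG on $\mathbf V$, let $\mathcal A=\mathcal I\text{-AUG}(\mathcal D)$, and let $\mathcal M=\mathrm{MAG}(\mathcal A)$.*

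*(a) Every edge of $\mathcal M$ at a node $F\in\mathbf F$ has the form $F\to Y$ with $Y\in\mathbf V$. Every non-target edge $(F,Y)$ has a candidate $X$ with $X\in\mathbf C_{\mathcal A}(X,Y)$. Call such an $X$ a witness.*

*(b) For each non-target edge $(F,Y)$, choose any witness $X$ and add $X\leftrightarrow Y$ to $\mathcal M[\mathbf V]$. The result $\mathcal D'$ is an ADMG, and $\mathcal I\text{-MAG}(\mathcal D')=\mathcal M$.*

The reason for (b) is that edges added inside connected components merge no components, however many are added. ZK's realizability test, restated as Algorithm 1 in Appendix B, searches over all choices of candidates. Lemma 5.2 supplies a successful choice.

**Theorem 5.3** (ZK Theorem 5.7). *Algorithm 1 accepts a mixed graph on $\mathbf V\cup\mathbf F$ if and only if it is valid.*

### 5.2. Soundness and Completeness

Return to the setting of Section 4.2. As usual in MAG listing, a MAG is *consistent* with $\mathcal P_0$ if it belongs to the underlying Markov equivalence class, that of $\mathcal M$, and has all non-circle marks of $\mathcal P_0$ (see Wang & Zhou, 2026, Sec. 2.1).

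ZK's learner, restated as Algorithm 2, lists MAGs consistent with $\mathcal P_0$, filters them by Algorithm 1, and returns the marks shared by the survivors. The enumeration is *exhaustive* if it omits no valid consistent MAG.

**Theorem 5.4** (Main theorem; ZK Theorem 5.8). *With exhaustive enumeration, Algorithm 2 is sound and complete: its output is the $\mathcal I$-PAG of $\mathcal D$.*

### 5.3. The Local Orientation Rules

Lemma 5.2 also covers ZK's remaining theorem, which is not needed for Theorem 5.4. Let $\mathcal P$ be a partially oriented graph whose skeleton and non-circle marks hold throughout $[\mathcal M]$. Let $(F,Y)$ be a non-target edge, and let $\mathbf T$ be the set of targets of $F$ adjacent to $Y$. ZK's rules can be stated as follows.

**Rule 9.** If $X$ is the only node of $\mathbf T$ that the marks of $\mathcal P$ allow to be a parent of $Y$, orient $X\to Y$ and record $(X,Y)$.

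**Rule 10.** If $(X,Y)$ is recorded, and $Z\ne Y$ is adjacent to $F$ and $X$ but not to $Y$, orient $X\to Z$.

**Rule 11.** If $X$ is the only node with no incoming directed edge in $\mathcal P[\mathbf T]$, orient $X\to Y$.

**Theorem 5.5** (ZK Theorem 5.9). *Every orientation made by Rules 9–11 holds in all members of $[\mathcal M]$.*

## 6. Conclusion

We reproved the completeness of ZK's learner from one fact: adjacency in a MAG is decided by a district and its parents. Choosing each witness inside the relevant district leaves no room for a new adjacency. The proof establishes that a successful choice exists, but it does not speed up the search, because the districts belong to a causal graph that the learner cannot see.

## Impact Statement

This work simplifies the proof of an existing guarantee and introduces no new method or data. The guarantee still depends on faithfulness, correctly specified targets and error-free tests.

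# Appendix

## A. Proofs

### A.1. Proof for Lemma 5.1

*Proof.* Put $\mathbf W=\mathrm{An}_{\mathcal G}(\{X,Y\})$. Since $\mathcal G$ is acyclic and $Y\notin\mathrm{An}_{\mathcal G}(X)$, the node $Y$ has no child in $\mathbf W$. An inducing path from $X$ to $Y$ lies in $\mathbf W$, so it ends with an arrowhead at $Y$. Its interior nodes are colliders. It therefore consists of an edge $X\to Z$ or $X\leftrightarrow Z$, followed by a bidirected path in $\mathbf W$ from $Z$ to $Y$, where possibly $Z=Y$. Hence $X\in\mathrm{Pa}^+_{\mathcal G}(\mathbf C)$.

Conversely, if $X\in\mathbf C$, a bidirected path in $\mathbf C$ from $X$ to $Y$ is inducing. If $X\notin\mathbf C$ has a child $Z\in\mathbf C$, then $X\to Z$ followed by a bidirected path in $\mathbf C$ from $Z$ to $Y$ is inducing.

Finally, if the edge is bidirected, then also $X\notin\mathrm{An}_{\mathcal G}(Y)$. So $X$ has no child in $\mathbf W$, and $X\in\mathrm{Pa}^+_{\mathcal G}(\mathbf C)$ forces $X\in\mathbf C$. □

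### A.2. Proof for Lemma 5.2

*Proof.* (a) Let $Y$ be adjacent to $F$ in $\mathcal M$. In $\mathcal A$, the node $F$ has no parent and no bidirected edge. Thus $\mathrm{An}_{\mathcal A}(F)=\{F\}$, and $\mathbf C_{\mathcal A}(F,Y)$ is the bidirected component of $Y$ in $\mathcal A[\mathrm{An}_{\mathcal A}(Y)]$. It does not contain $F$, so by Lemma 5.1 it contains a child $X$ of $F$. Then $X\in tar(F)\cap\mathrm{An}_{\mathcal A}(Y)$. It follows that $Y\in\mathbf V$ and that the edge is $F\to Y$.

If $Y\notin tar(F)$, then $X$ is a proper ancestor of $Y$, and $X\in\mathbf C_{\mathcal A}(F,Y)=\mathbf C_{\mathcal A}(X,Y)$. Lemma 5.1 gives $X\to Y$ in $\mathcal M$, so $X$ is a witness.

(b) Let $\mathcal A'=\mathcal I\text{-AUG}(\mathcal D')$. This is $\mathcal M$ with the non-target edges deleted and the chosen edges $X\leftrightarrow Y$ added. We show that $\mathcal A'$ and $\mathcal A$ have the same ancestor relation and that their MAGs have the same adjacencies.

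*The ancestor relations agree.* A directed edge of $\mathcal A$ is an edge of $\mathcal M$ and is not a non-target edge, so it lies in $\mathcal A'$. A directed edge of $\mathcal A'$ lies in $\mathcal M$, so it corresponds to a directed path in $\mathcal A$. Hence the relations agree, and $\mathcal A'$ is acyclic. We write $\mathrm{An}$ for both.

*No adjacency is lost.* Each edge of $\mathcal M$ either lies in $\mathcal A'$ or is a non-target edge $(F,Y)$. In the latter case, its chosen witness $X\in\mathrm{An}(Y)$ gives the inducing path $F\to X\leftrightarrow Y$ in $\mathcal A'$.

*No adjacency is gained.* By Lemma 5.1 for the edges of $\mathcal M$, and by the definition of a witness for the added edges,
$$X\leftrightarrow Y\text{ in }\mathcal A'\ \Longrightarrow\ X\in\mathbf C_{\mathcal A}(X,Y),\tag{1}$$
$$X\to Y\text{ in }\mathcal A'\ \Longrightarrow\ X\in\mathrm{Pa}^+_{\mathcal A}(\mathbf C_{\mathcal A}(X,Y)).\tag{2}$$
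Let $S,T$ be adjacent in $\mathrm{MAG}(\mathcal A')$, named so that $T\notin\mathrm{An}(S)$. Put $\mathbf W=\mathrm{An}(\{S,T\})$ and $\mathbf C=\mathbf C_{\mathcal A}(S,T)$. For distinct $X\in\mathbf W$ and $Y\in\mathbf C$ we have $\mathrm{An}(\{X,Y\})\subseteq\mathbf W$, and therefore
$$\mathbf C_{\mathcal A}(X,Y)\subseteq\mathbf C.\tag{3}$$
By (1) and (3), no bidirected edge of $\mathcal A'[\mathbf W]$ leaves $\mathbf C$. Since $T\in\mathbf C$, this gives $\mathbf C_{\mathcal A'}(S,T)\subseteq\mathbf C$. Parents of $\mathbf C$ lie in $\mathbf W$, so (2) and (3) give $\mathrm{Pa}^+_{\mathcal A'}(\mathbf C)\subseteq\mathrm{Pa}^+_{\mathcal A}(\mathbf C)$. Applying Lemma 5.1 to $\mathcal A'$, we obtain
$$S\in\mathrm{Pa}^+_{\mathcal A'}(\mathbf C_{\mathcal A'}(S,T))\subseteq\mathrm{Pa}^+_{\mathcal A'}(\mathbf C)\subseteq\mathrm{Pa}^+_{\mathcal A}(\mathbf C).$$
By Lemma 5.1 applied to $\mathcal A$, the nodes $S$ and $T$ are adjacent in $\mathcal M$. □

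### A.3. Proof for Theorem 5.3

*Proof.* The search is finite, and it accepts only after finding an ADMG whose $\mathcal I$-MAG is the input. So every accepted graph is valid.

Let $\mathcal M$ be valid. It contains the edges $F\to X$ for $X\in tar(F)$, and by Lemma 5.2(a) it passes Steps 1 and 2. Consider the branch $\mathcal D_0\subseteq\dots\subseteq\mathcal D_r$ that chooses a witness at every level. By Lemma 5.2(b), $\mathcal I\text{-MAG}(\mathcal D_r)=\mathcal M$, so this branch passes Step 4 unless it is abandoned in Step 3.

Each $\mathcal D_i$ is a subgraph of $\mathcal I\text{-AUG}(\mathcal D_r)$ with the same ancestor relation on $\mathbf V$. Its inducing paths therefore join only nodes adjacent in $\mathcal M$. It also contains every edge of $\mathcal M[\mathbf V]$. Hence $\mathrm{MAG}(\mathcal D_i)=\mathcal M[\mathbf V]$, and the branch is never abandoned. □

### A.4. Proof for Theorem 5.4

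*Proof.* We show that the graphs kept by Algorithm 2 are exactly the members of $[\mathcal M]$.

A kept graph is Markov equivalent to $\mathcal M$ because it was listed, and it is valid by Theorem 5.3. By Theorem 4.3 it belongs to $[\mathcal M]$.

Conversely, a member of $[\mathcal M]$ is valid by definition, and it is consistent with $\mathcal P_0$ by Theorems 4.3 and 4.4. It is listed by exhaustiveness and kept by Theorem 5.3.

The output thus has an arrowhead or a tail precisely where all members of $[\mathcal M]$ have that mark, and circles elsewhere. This is the $\mathcal I$-PAG. □

### A.5. Proof for Theorem 5.5

The arguments follow ZK, with a single bidirected edge in place of an inducing path.

*Proof.* Fix $\mathcal N\in[\mathcal M]$ and apply Lemma 5.2 to an ADMG realizing it. Let $\mathcal D'$ be the resulting graph, and let $X^\ast$ be the witness chosen for $(F,Y)$. Then $X^\ast\in\mathbf T$, and $X^\ast\to Y$ is in $\mathcal N$.

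**Rule 9.** The premise forces $X^\ast=X$. So $X\to Y$ is in $\mathcal N$, and $\mathcal D'$ contains both $X\to Y$ and $X\leftrightarrow Y$ for every recorded pair.

**Rule 10.** By Lemma 5.2(a), $Z\in\mathbf V$, so the edge of $\mathcal N$ between $Z$ and $X$ lies in $\mathcal D'$. If it had an arrowhead at $X$, then together with $X\leftrightarrow Y$ it would form an inducing path between the non-adjacent nodes $Z$ and $Y$. Hence it is $X\to Z$.

**Rule 11.** Follow directed edges of $\mathcal P[\mathbf T]$ backwards from $X^\ast$. These edges lie in the acyclic graph $\mathcal D'$, so the process stops, and it can stop only at $X$. Thus $X$ is an ancestor of $X^\ast$, and hence of $Y$. The edge between $X$ and $Y$ in $\mathcal N$ is therefore $X\to Y$. □

## B. Detailed Algorithms

Both algorithms are ZK's, with their subroutines written inline. A comparison fails if it asks for the MAG of a graph that is not an ADMG.

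**Algorithm 1** (Realizability). *Input:* a mixed graph $\mathcal M$ on $\mathbf V\cup\mathbf F$ and the family $\mathcal I$.

1. Reject if some $F\in\mathbf F$ has an arrowhead at it, or if some edge $F\to X$ with $X\in tar(F)$ is missing.
2. List the non-target edges $(F_1,Y_1),\dots,(F_r,Y_r)$ by increasing number of candidates. Reject if one of them has no candidate.
3. Search depth first from $\mathcal D_0=\mathcal M[\mathbf V]$. At level $i$, branch over the candidates $X$ of $(F_i,Y_i)$, and form $\mathcal D_i$ by adding $X\leftrightarrow Y_i$ to $\mathcal D_{i-1}$ if it is absent. Abandon the branch unless $\mathrm{MAG}(\mathcal D_i)=\mathcal M[\mathbf V]$.
4. Accept if some branch reaches level $r$ with $\mathcal I\text{-MAG}(\mathcal D_r)=\mathcal M$. Otherwise reject.

**Algorithm 2** (Completion). *Input:* the family $\mathcal I$ and the distributions $(P_I)_{I\in\mathcal I}$.

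1. Compute $\mathcal P_0$.
2. List the MAGs consistent with $\mathcal P_0$, and keep those accepted by Algorithm 1.
3. Return the skeleton of $\mathcal P_0$. At each endpoint, place the mark shared by all kept graphs, or a circle if they disagree.

## C. Further Discussion

### C.1. Comparison with the Earlier Proof

ZK first analyze inducing paths that start at an $F$ node (ZK Lemma 5.1). They then add a bidirected edge for *every* target through which such a path can pass, and prove that the $\mathcal I$-MAG is unchanged (ZK Lemmas 5.3 and B.1). For this they take a new inducing path that uses as few of the added pairs as possible, and separate cases by how those pairs meet at each node. They replace its edges by inducing paths of the original graph and check the colliders at the joints. A further step reduces to one target per non-target edge, as the algorithm requires (ZK Corollary B.2).

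Our witnesses are their "transit nodes," described by membership in a district. With this description, the minimal counterexample, the cases and the splicing are all replaced by inclusion (3). Added edges and bidirected edges of $\mathcal M$ satisfy the same condition (1), so they need no separate treatment. No inducing paths are concatenated, so repeated nodes cannot arise. One witness is chosen from the start, so no reduction step is needed. The passage from realizability to completeness in Appendix A.4 is the same as theirs.

### C.2. The Enumeration Hypothesis

ZK also argue that the listing algorithm of Wang et al. (2025) can be started from $\mathcal P_0$, by viewing the orientations at $\mathbf F$ as local background knowledge. That is one way to meet the hypothesis of the theorem, and our proof does not depend on it. Appendix A.4 uses only that the list contains $[\mathcal M]$ and lies within the Markov equivalence class of $\mathcal M$. Listing that entire class, for example, gives the same output.
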